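# Minimax-optimal structure learning via kernel-based M-regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variables on which a target function depends can be read from the norms of its partial derivatives. He, Ge and Feng (2019) estimate these norms by differentiating a regularized M-estimator in a reproducing kernel Hilbert space (RKHS). This paper finds the minimax rate under their assumptions for each of the seven losses they list, up to constants and jointly in the sample size $n$ and the dimension $p$. Let $\theta$ be the exponent of the approximation error. For the check, Huber, $\epsilon$-insensitive and hinge losses, the rate is $n^{-\theta/(2\theta+2)}+\sqrt{\log p/n}$. For the squared, logistic and exponential losses, and more generally for smooth and curved conditional risks, it is
$$\min\{(\log p/n)^{\theta/(2\theta+1)},\ n^{-\theta/(2\theta+2)}\}+\sqrt{\log p/n}.$$
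The second rate needs no eigenvalue decay and is attained by a bias-corrected estimator. For the logistic loss with $\theta<1/2$, the uncorrected estimator misses it by a power of $n$ under every deterministic choice of penalty. The same rates give the minimal signal strength for exact variable selection.

## 1 Introduction

Gradient functions describe sparsity, interactions and linearity without a parametric or additive model. Rosasco et al. (2013) and Yang et al. (2016) use them for variable selection through penalties in an RKHS. He, Wang and Lv (2021) instead differentiate a kernel ridge estimator and threshold the empirical gradient norms. He, Ge and Feng (2019), hereafter HGF, extend this method to general convex losses. Their Theorem 1 states that, with probability at least $1-\delta_n$,
$$\max_{l\le p}\big|\|\hat g_l\|_n^2-\|g_l^*\|_2^2\big|\lesssim\{\log(4p/\delta_n)\}^{1/2}(\log n)^{q/2}n^{-\Theta},\qquad \Theta=\min\Big\{\frac3{16},\frac{\theta}{4q}\Big\}.$$
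Here $q\ge1$ is the growth order of the loss and $\delta_n\ge2(\log n)^{-1/q}E|y|$. (We correct a sign misprint in $\Theta$, in agreement with their Theorem 2.)

For the squared loss, He, Wang and Lv (2021) obtain $n^{-\theta/(2\theta+2)}$ up to logarithms, for $\theta\le1/2$, by bounding the error in the RKHS norm. If the kernel eigenvalues decay as $j^{-1/\tau}$, the optimal RKHS-norm rate is $n^{-\theta/(2\theta+1+\tau)}$ (Fischer and Steinwart, 2020). That route therefore cannot give a better exponent without a decay assumption. Liu and Li (2023) and Tuo and Zou (2024) study derivatives and linear functionals of kernel ridge regression. For other losses, Marteau-Ferey et al. (2019b) bound the excess risk and Kalogridis (2026) bounds the $L^2$ error. To our knowledge, the optimal rate in the setting of HGF has not been determined.

This paper makes four contributions.

1. For any convex loss with a smooth and curved conditional risk, the exponent $\theta/(2\theta+1)$ is attained, with no condition on the eigenvalues or the design.
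2. Lower bounds match the upper bounds up to constants for all seven losses of HGF. The losses fall into two classes with different rates.
3. The estimator of HGF, once retuned, is optimal for one class. It can be polynomially suboptimal for the other.
4. The minimal signal strength for exact variable selection is determined.

Several ingredients are known. The upper bound with exponent $\theta/(2\theta+2)$ follows from the classical stability of regularized risk minimizers (Steinwart and Christmann, 2008, Chapter 5), so the new part there is its optimality. For least squares, the bias–variance balance behind $\theta/(2\theta+1)$ is familiar from linear functionals (Donoho, 1994; Tuo and Zou, 2024). Unbiased estimation of polynomials by products of independent estimates comes from functional estimation (Nemirovski, 2000; Koltchinskii and Li, 2023; Chang and Kuchibhotla, 2026). Newton steps along decreasing penalties are used by Marteau-Ferey et al. (2019a).

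Section 2 gives the setting, Section 3 the estimator and Section 4 its computation. Section 5 states the results and Section 6 discusses their scope. The proofs are in the Supplementary Material.

## 2 Preambles and Methodology

### 2.1 Loss functions

We observe $n$ independent copies of $z=(x,y)\in\mathcal X\times\mathcal Y$, where $\mathcal X\subset\mathbb R^p$ is a compact domain and $x$ has law $\rho_x$.

**Assumption 1.** The loss $L$ is measurable and $L(y,\cdot)$ is convex. On each bounded interval it is Lipschitz, uniformly in $y\in\mathcal Y$.

This is the second half of Assumption 1 of HGF; their growth condition is not needed. Their seven examples are:

- the squared loss with bounded response, say $\mathcal Y=[-1,1]$;
- the check, Huber and $\epsilon$-insensitive losses, with $\mathcal Y=\mathbb R$;
- the logistic, hinge and exponential losses, with $\mathcal Y=\{-1,1\}$.

Let $\psi(y,u)$ be the right derivative of $L(y,\cdot)$ at $u$, and let $\Psi(x,u)=E\{\psi(y,u)\mid x\}$. For the Huber loss with threshold $h_0$, $\psi(y,u)$ is $u-y$ clipped to $[-h_0,h_0]$.

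### 2.2 Structure and gradient functions

Let $\mathcal H_K$ be the RKHS of a $C^2$ kernel $K$, and put
$$\mathcal E(f)=E\{L(y,f(x))-L(y,0)\},\qquad \mathcal E_\lambda(f)=\mathcal E(f)+\lambda\|f\|_K^2 .$$
The target $f^*$ is the minimizer of $\mathcal E$ over $\mathcal H_K$ with least norm, which is assumed to exist. The minimizer of $\mathcal E_\lambda$ is denoted by $f_\lambda$. Every $f\in\mathcal H_K$ satisfies $\partial_lf(x)=\langle f,\partial_lK_x\rangle_K$ (Zhou, 2008).

Write $g_l^*=\partial_lf^*$ and $g_{lk}^*=\partial_{lk}f^*$, and let $\|\cdot\|_2$ be the norm of $L^2(\rho_x)$. The active set is $\mathcal A^*=\{l:\|g_l^*\|_2>0\}$. The interaction, linear and nonlinear sets of HGF are determined by $\mathcal A^*$ and $\mathcal I^*=\{(l,k):\|g^*_{lk}\|_2>0\}$.

## 3 The Proposed Framework

The estimator of HGF is
$$\hat f_\lambda=\arg\min_{f\in\mathcal H_K}\ \frac1n\sum_{i=1}^nL(y_i,f(x_i))+\lambda\|f\|_K^2.\tag{1}$$
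Given $\theta>0$ and $\delta\in(0,1)$, set
$$s=2+\log\frac1\delta,\quad t=s+2\log p,\quad \lambda_0=\Big(\frac sn\Big)^{\frac1{2\theta+2}},\quad \lambda_*=\Big(\frac tn\Big)^{\frac1{2\theta+1}},\quad b=\lambda_0^\theta .$$
The *plain estimator* is $\hat g_l=\partial_l\hat f_{\lambda_0}$, with $\|\cdot\|_n$ the empirical $L^2$ norm of the sample.

The faster rate calls for the smaller penalty $\lambda_*$. At that level, nonlinearity of the loss turns the noise of (1) into bias. The construction below removes this bias.

If $\lambda_*\ge\lambda_0$, the *corrected estimator* is the plain one. Otherwise fix an integer $m\ge1/\theta$, and let
$$J=4m+3,\qquad\lambda_k=\max\{\lambda_0b^{k/4},\lambda_*\}\quad(1\le k\le J).$$
Split the sample into $3+\sum_{k=0}^{J-1}m^k$ blocks of the largest possible common size $N$.

**Step 1.** Let $F_0$ be (1) on the first block with penalty $\lambda_0$. For each $z=(x,y)$, let $\sum_{j=0}^ma_j(z)v^j$ be the polynomial that agrees with $\psi(y,F_0(x)+bv)$ at $v=0,1,\dots,m$.

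**Step 2.** On the second block, compute
$$\hat H=\frac1N\sum_z\frac{\psi(y,F_0(x)+b)-\psi(y,F_0(x))}{b}\,K_x\otimes K_x,\qquad W_k=(\hat H+2\lambda_kI)^{-1}.$$
The inverse exists because convexity gives $\hat H\succeq0$.

**Step 3.** Define $F_k$ recursively. Compute $m$ copies $F^1,\dots,F^m$ of $F_{k-1}$ on disjoint sets of blocks, all with the same $F_0$ and $\hat H$. For $k=1$ every copy equals $F_0$. On one new block, set
$$F_k=F^1-W_k\Big\{\frac1N\sum_zS(z)K_x+2\lambda_kF^1\Big\},\tag{2}$$
where
$$S(z)=\sum_{j=0}^ma_j(z)\prod_{i=1}^jV_i(x),\qquad V_i=\frac{F^i-F_0}{b}.$$

**Step 4.** Let $\hat g_l=\partial_lF_J$, and compute $\|\cdot\|_n$ on the one remaining block.

Because the copies are conditionally independent, the conditional means of the $F_k$ follow a noise-free approximate Newton iteration. Interpolation in Step 1 allows $\psi$ to be discontinuous.

## 4 Computational Issues

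### 4.1 Computing algorithm

All iterates lie in the span of $K_{x_1},\dots,K_{x_n}$. The method solves one convex program and a number of linear systems that depends only on $m$. Given the kernel and derivative matrices, Steps 2–4 take $O(n^3+pn^2)$ operations for fixed $m$.

### 4.2 Tuning procedure

An unknown $\theta\in[1/m,1]$ can be handled by the method of Lepski (1991), given the constant $C$ and the rate $r=r(\theta)$ of Theorem 1(b) below. Run the estimator at each $\theta_i=1/m+i/\log n\le1$, $i\ge0$, with $\delta$ replaced by $\delta/(1+\log n)$. Form the cube of radius $Cr(\theta_i)$ around $(\|\hat g_l\|_n)_{l\le p}$. Report a common point of the longest initial sequence of cubes that has one.

With probability at least $1-\delta$, every cube with $\theta_i\le\theta$ contains $(\|g_l^*\|_2)_{l\le p}$. The reported point then lies in the last of these cubes, so its error is at most $2eCr(\theta)$. Apart from this constant, the cost is to add $\log(1+\log n)$ to $s$ and $t$.

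## 5 Statistical Properties

### 5.1 Estimation of gradient functions

**Assumption 2.** $\|K_x\|_K\le\kappa$ and $\|\partial_lK_x\|_K\le\kappa$ for all $x$ and $l$.

**Assumption 3.** $\|f_\lambda-f^*\|_K\le R\lambda^\theta$ for $0<\lambda\le1$.

These are Assumptions 2 and 3 of HGF, with the latter read as a bound in $\lambda$. They also bound $f^*$. Indeed, convexity gives $\mathcal E(f)\ge-C\|f\|_K$, while $\mathcal E_1(f_1)\le0$. Hence $\|f_1\|_K\le C$ and
$$\|f_\lambda\|_K\le\|f^*\|_K\le C+R.\tag{3}$$

**Assumption 4.** For $\rho_x$-almost every $x$, $\Psi(x,\cdot)$ is $C^{m+1}$ on $\{u:|u-f^*(x)|\le1/B\}$. On this interval, $\partial_u\Psi\ge1/B$ and $|\partial_u^j\Psi|\le B$ for $1\le j\le m+1$.

By (3), Assumption 4 holds automatically, for every $m$, for the squared, logistic and exponential losses. It holds for the check, Huber and $\epsilon$-insensitive losses if, uniformly in $x$, the conditional density of $y$ is bounded in $C^m$ and bounded below on bounded sets.

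Define
$$\bar r=\Big(\frac sn\Big)^{\frac\theta{2\theta+2}}+\sqrt{\frac tn},\qquad r=\min\Big\{\Big(\frac tn\Big)^{\frac\theta{2\theta+1}},\Big(\frac sn\Big)^{\frac\theta{2\theta+2}}\Big\}+\sqrt{\frac tn}.$$

**Theorem 1.** *Consider either of the following cases.*

*(a) Assumptions 1–3 hold, the plain estimator is used, and $\varrho=\bar r$.*

*(b) Assumptions 1–4 hold with $1/m\le\theta\le1$, the corrected estimator is used, and $\varrho=r$.*

*If $t\le cn$, then with probability at least $1-\delta$,*
$$\max_{l\le p}\Big\{\|\hat g_l-g_l^*\|_2+\big|\|\hat g_l\|_n-\|g_l^*\|_2\big|\Big\}\le C\varrho.\tag{4}$$
*In particular, $\max_l|\|\hat g_l\|_n^2-\|g_l^*\|_2^2|\le C'\varrho$. The positive constants depend only on $(L,\kappa,R,\theta)$ in (a) and on $(L,\kappa,R,B,m)$ in (b).*

Both exponents exceed $\Theta$ for all $\theta$ and $q$. The factor $(\log n)^{q/2}$ disappears, and $\delta$ may be exponentially small. For example, take the logistic loss with $\theta=1/2$ and fixed $p$. HGF give the exponent $1/8$, part (a) gives $1/6$, and part (b) gives $1/4$.

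The restriction $\theta\le1$ excludes only a trivial case. Under Assumption 4, or for the Huber loss, small $\lambda$ satisfy $2\lambda\|f_\lambda\|_K=\|\nabla\mathcal E(f_\lambda)-\nabla\mathcal E(f^*)\|_K\le C\lambda^\theta$. Thus $\theta>1$ forces $f^*=0$.

Let $\varrho_{n,p}$ denote $\varrho$ evaluated at $s=1$ and $t=\log p$. For fixed $\delta$ and $p\ge2$, it has the same order as $\varrho$.

**Theorem 2.** *Consider either of the following cases.*

*(a) $L$ is the check, $\epsilon$-insensitive or hinge loss with $\theta>0$, or the Huber loss with $0<\theta\le1$. The class $\mathcal P$ consists of the distributions satisfying Assumption 3, and $\varrho=\bar r$.*

*(b) $L$ is any of the seven losses except the hinge loss, and $1/m\le\theta\le1$. The class $\mathcal P$ consists of the distributions satisfying Assumptions 3 and 4, and $\varrho=r$.*

*Let $\kappa,R,B,n$ exceed constants depending only on $(L,\theta,m)$, and let $2\le p\le e^n$. There are a domain and a smooth kernel satisfying Assumption 2 such that*
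$$\inf_{\hat G}\ \sup_{P\in\mathcal P}\ P\Big(\max_{l\le p}\big|\hat G_l-\|g_l^*\|_2^2\big|\ge c\varrho_{n,p}\Big)\ge\frac17 .$$
*The infimum is over all estimators, and $c>0$ depends only on $(L,\theta)$.*

Theorems 1 and 2 give the minimax rate under Assumptions 1–3 for all seven losses. In case (b) it has three regimes:
$$r_{n,p}\asymp\begin{cases}(\log p/n)^{\theta/(2\theta+1)},&\log p\le n^{1/(2\theta+2)},\\ n^{-\theta/(2\theta+2)},&n^{1/(2\theta+2)}\le\log p\le n^{1/(\theta+1)},\\ (\log p/n)^{1/2},&n^{1/(\theta+1)}\le\log p\le cn.\end{cases}$$
The next result shows that retuning (1) does not always reach this rate.

**Theorem 3.** *Take the logistic loss, $0<\theta<1/2$, $p=n$, and the linear kernel on the Euclidean ball of radius 2. For every deterministic sequence of penalties $\lambda>0$, there are distributions satisfying Assumptions 1–4 with fixed constants such that, with probability tending to one,*
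$$\big|\|\partial_1\hat f_\lambda\|_n^2-\|g_1^*\|_2^2\big|\ge c\,n^{-2\theta/(2\theta+3)}(\log n)^{-2}.$$

For $\theta<1/2$ we have $2\theta/(2\theta+3)<\theta/(2\theta+1)$, so the gap is a power of $n$. Its cause is the bias of likelihood estimators in dimension above $\sqrt n$, known in parametric models (Portnoy, 1988).

### 5.2 Sparse learning

**Theorem 4.** *(i) In either case of Theorem 1, let $\hat{\mathcal A}=\{l:\|\hat g_l\|_n>C\varrho\}$. If $\min_{l\in\mathcal A^*}\|g_l^*\|_2>2C\varrho$, then $P(\hat{\mathcal A}=\mathcal A^*)\ge1-\delta$.*

*(ii) In either case of Theorem 2, there is a kernel satisfying Assumption 2 for which every selection rule errs with probability at least $1/7$ under some $P\in\mathcal P$ with $\min_{l\in\mathcal A^*}\|g_l^*\|_2\ge c\varrho_{n,p}$. In case (b) with $p\le n$, this holds with the linear kernel and $|\mathcal A^*|=1$.*

The squared gradient norms therefore need only be of order $\varrho^2$. In the logistic example above, the required order falls from $n^{-1/8}$, times logarithms, in HGF to $n^{-1/2}$.

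### 5.3 Interaction selection and model identification

**Assumption 5.** $K$ is $C^4$, and $\|\partial_{lk}K_x\|_K\le\kappa$ for all $x,l,k$.

**Theorem 5.** *In either case of Theorem 1, add Assumption 5, and let $\hat g_{lk}$ be the second derivatives of the same fitted function. With probability at least $1-\delta$, (4) holds for $\hat g_{lk}$ and $g^*_{lk}$, uniformly in $l,k$. On this event, $\{(l,k):\|\hat g_{lk}\|_n>C\varrho\}=\mathcal I^*$ provided every nonzero $\|g^*_{lk}\|_2$ exceeds $2C\varrho$.*

Together, Theorems 4 and 5 recover all the structures considered by HGF.

## 6 Discussion

Under the assumptions of HGF, losses with linear pieces permit nearly flat conditional risks and have the exponent $\theta/(2\theta+2)$. Smooth curvature raises it to $\theta/(2\theta+1)$. These are worst-case rates over kernels and designs, and a particular kernel with a regular design may allow faster ones. The number of blocks in Section 3 grows quickly as $\theta$ decreases. The corrected estimator establishes the rate in polynomial time, but we make no claim about its numerical performance.

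## Supplementary Material

Constants $c,C$ may change from line to line. In S.1 and S.2, the condition $t\le cn$ makes $N\asymp n$ and makes $b$ smaller than any required constant.

### S.1 Proof of Theorem 1(a)

**Lemma 1.** *Let $F_0$ be (1) with penalty $\lambda_0$, computed from at least $cn$ observations. With probability at least $1-e^{-s}$,*
$$\|F_0-f^*\|_K\le Cb,\qquad \mathcal E_{\lambda_0}(F_0)-\mathcal E_{\lambda_0}(f_{\lambda_0})\le C\lambda_0b^2 .$$

*Proof.* Fix $\gamma\le1$. Let $Z$ be the supremum, over $\|f-f_{\lambda_0}\|_K\le\gamma$, of the population mean minus the sample mean of $L(y,f(x))-L(y,f_{\lambda_0}(x))$. By (3), the loss is $C$-Lipschitz on the relevant range. Symmetrization and contraction give $EZ\le C\gamma/\sqrt n$. The bounded differences inequality then gives
$$Z\le C_0\gamma\sqrt{s/n}=C_0\gamma\lambda_0b$$
with probability at least $1-e^{-s}$.

Take $\gamma=2C_0b$, so that $Z\le\lambda_0\gamma^2/2$. On the boundary of the ball, strong convexity gives $\mathcal E_{\lambda_0}(f)-\mathcal E_{\lambda_0}(f_{\lambda_0})\ge\lambda_0\gamma^2$. The empirical objective is thus larger on the boundary than at the center. By convexity $F_0$ lies in the ball, and its excess penalized risk is at most $Z$. Assumption 3 completes the proof. ∎

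The functions $g_l^*$ are uniformly bounded. By Bernstein's inequality, with probability at least $1-2pe^{-t}$, all $l$ satisfy
$$\big|\|g_l^*\|_n^2-\|g_l^*\|_2^2\big|\le C\big(\|g_l^*\|_2\sqrt{t/n}+t/n\big).$$
Treating $\|g_l^*\|_2\ge\sqrt{t/n}$ and its complement separately yields
$$\max_l\big|\|g_l^*\|_n-\|g_l^*\|_2\big|\le C\sqrt{t/n}.\tag{5}$$
Lemma 1 gives $\|\hat g_l-g_l^*\|_\infty\le Cb$ for all $l$, and (4) follows. The bound for squared norms follows from (4) and the boundedness of $g_l^*$. ∎

### S.2 Proof of Theorem 1(b)

If $\lambda_*\ge\lambda_0$, then $r=\bar r$ and S.1 applies. Assume $\lambda_*<\lambda_0$. Since $b^m\le\lambda_0$ and $\lambda_0^2\le(s/n)^{1/(2\theta+1)}\le\lambda_*$, we have $\lambda_k=\lambda_*$ for $k\ge4m$. For $\lambda\in[\lambda_*,\lambda_0]$, we also have $\log(1/\lambda)\le2m\log(1/b)$ and
$$b^2\le\lambda_*^\theta\le b,\qquad \frac{b^{m+1}}{\sqrt\lambda}\le\sqrt{\frac t{n\lambda}}\le\lambda_*^\theta,\qquad \frac{s\lambda^{\theta-1}}n\le\Big(\frac sn\Big)^{\frac{3\theta}{2\theta+1}}\le b^4.\tag{6}$$
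The last chain uses $\theta\le1$.

Put $w(x)=\partial_u\Psi(x,f^*(x))$, $H=E\{w(x)K_x\otimes K_x\}$ and $H_\lambda=H+2\lambda I$. Define
$$\|h\|_\lambda=\|H_\lambda^{1/2}h\|_K,\qquad \|g\|_{\lambda,*}=\|H_\lambda^{-1/2}g\|_K .$$
The first norm increases with $\lambda$ and the second decreases. From $w\ge1/B$ and duality, for $q\in L^2(\rho_x)$,
$$\|h\|_2\le\sqrt B\|h\|_\lambda,\quad \|h\|_K\le\frac{\|h\|_\lambda}{\sqrt{2\lambda}},\quad \|g\|_{\lambda,*}\le\frac{\|g\|_K}{\sqrt{2\lambda}},\quad \|E\{q(x)K_x\}\|_{\lambda,*}\le\sqrt B\|q\|_2.\tag{7}$$

Near $f^*$, the risk is differentiable with $\nabla\mathcal E(f)=E\{\Psi(x,f(x))K_x\}$. Thus $\nabla\mathcal E(f^*)=0$, and $\nabla\mathcal E(f_\lambda)+2\lambda f_\lambda=0$ for $\lambda\le\lambda_0$. Pairing the difference of these equations with $h=f_\lambda-f^*$ gives
$$B^{-1}\|h\|_2^2+2\lambda\|h\|_K^2\le-2\lambda\langle f^*,h\rangle_K\le C\lambda^{1+\theta}.$$
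Hence
$$\|f_\lambda-f^*\|_\lambda\le C\lambda^{(1+\theta)/2}.\tag{8}$$
From now on, condition on a pilot $F_0$ satisfying Lemma 1.

**Lemma 2.** *Let $\varepsilon_k=b+\|H_{\lambda_k}^{-1/2}(\hat H-H)H_{\lambda_k}^{-1/2}\|$. With probability at least $1-e^{-s}$, all $k\le J$ satisfy*
$$\varepsilon_kb^{-1/8}\le Cb^{1/3},\qquad \varepsilon_kb^{-1/4}\lambda_k^{\theta/2}\le Cb,\qquad \|W_kg\|_{\lambda_k}\le2\|g\|_{\lambda_k,*}\ \ (g\in\mathcal H_K).$$

*Proof.* We use the operator Bernstein inequality (Minsker, 2017; see the appendix of Fischer and Steinwart, 2020). Let $Y_1,\dots,Y_N$ be independent copies of a self-adjoint Hilbert–Schmidt operator $Y$, with $\|Y\|\le U$ and $EY^2\preceq V$ for a trace class $V$. Put $\gamma=\log(2e\operatorname{tr}V/\|V\|)$. For $\tau\ge1$, with probability at least $1-2e^{-\tau}$,
$$\Big\|\frac1N\sum_iY_i-EY\Big\|\le C\Big(\frac{\tau\gamma U}N+\sqrt{\frac{\tau\gamma\|V\|}N}\Big).$$

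The difference quotient in Step 2 lies in $[0,C/b]$. By Assumption 4, its mean given $x$ is within $Cb$ of $w(x)$. Therefore $-CbH\preceq E\hat H-H\preceq CbH$.

Let $Y$ be one summand of $N\hat H$, multiplied on both sides by $H_{\lambda_k}^{-1/2}$. Then $0\preceq Y\preceq UI$ with $U=C/(b\lambda_k)$. Also $EY\preceq2I$ and $\operatorname{tr}EY\le C/\lambda_k$. Take $V=U(EY+\Pi)$, where $\Pi$ is any orthogonal projection of rank one. Then $U\le\|V\|\le3U$ and $\gamma\le C\log(1/b)$.

Apply the inequality with $\tau=s+\log(2J)$. Since $s/(n\lambda_k)\le b^2$ by (6), the square-root term dominates. A union bound gives
$$\varepsilon_k\le Cb+C\sqrt{\frac{s\log(1/b)}{n\lambda_kb}}\qquad(k\le J).$$
Use (6) and $\sqrt{\log(1/b)}\le Cb^{-1/24}$. We obtain $\varepsilon_k\le Cb^{1/2-1/24}$ and $\varepsilon_k\lambda_k^{\theta/2}\le Cb^{3/2-1/24}$, which imply the first two claims. The third follows from $\varepsilon_k\le1/2$. ∎

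Condition also on an $\hat H$ satisfying Lemma 2. Each $F_k$ is then a bounded random element of $\mathcal H_K$; let $\bar F_k=EF_k$. Put $\bar a_j(x)=E\{a_j(z)\mid x\}$. The polynomial $\pi_x(v)=\sum_j\bar a_j(x)v^j$ interpolates $\Psi(x,F_0(x)+bv)$ at $0,\dots,m$.

Interpolation coefficients are fixed linear combinations of the interpolated values, and those with $j\ge1$ vanish for constant values. Hence
$$|a_j(z)|\le C\quad(j\ge0),\qquad|\bar a_j(x)|\le Cb\quad(j\ge1,\ \rho_x\text{-a.e.}).\tag{9}$$
In the next two inductions, constants may grow with $k$. This is harmless because $J$ depends only on $m$.

**Lemma 3.** *$\|\bar F_k-f^*\|_K\le Cb$ for all $k\le J$, and $\|\bar F_J-f^*\|_K\le C\lambda_*^\theta$.*

*Proof.* Let $d_k=\lambda_k^{-1/2}\|\bar F_k-f_{\lambda_k}\|_{\lambda_k}$, so that $\|\bar F_k-f^*\|_K\le d_k+R\lambda_k^\theta$. By Assumption 4 and Taylor's formula, the excess risk in Lemma 1 is at least $c\|F_0-f_{\lambda_0}\|_{\lambda_0}^2$. Thus $d_0\le Cb$.

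Suppose $d_{k-1}\le Cb$. Then $\bar v=(\bar F_{k-1}-F_0)/b$ satisfies $\|\bar v\|_\infty\le C$. Independence in (2) gives the exact identity
$$\bar F_k=\bar F_{k-1}-W_k\big[E\{\pi_x(\bar v(x))K_x\}+2\lambda_k\bar F_{k-1}\big].$$
By the Lagrange remainder formula, $|\pi_x(\bar v(x))-\Psi(x,\bar F_{k-1}(x))|\le Cb^{m+1}$.

Let $h=\bar F_{k-1}-f_{\lambda_k}$. Both $\bar F_{k-1}$ and $f_{\lambda_k}$ are uniformly within $Cb$ of $f^*$, so
$$\pi_x(\bar v(x))=\Psi(x,f_{\lambda_k}(x))+w(x)h(x)+q(x),\qquad |q(x)|\le Cb|h(x)|+Cb^{m+1}.$$
The first-order condition for $f_{\lambda_k}$ now yields
$$\bar F_k-f_{\lambda_k}=W_k\big[(\hat H-H)h-E\{q(x)K_x\}\big].$$
By Lemma 2, (6) and (7),
$$d_k\le C\varepsilon_k\lambda_k^{-1/2}\|h\|_{\lambda_k}+C\lambda_*^\theta .$$

Write $h=(\bar F_{k-1}-f_{\lambda_{k-1}})+(f_{\lambda_{k-1}}-f_{\lambda_k})$. The second difference vanishes for $k>4m$. Since $\lambda_k\le\lambda_{k-1}\le b^{-1/4}\lambda_k$, (8) gives
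$$\lambda_k^{-1/2}\|h\|_{\lambda_k}\le b^{-1/8}d_{k-1}+Cb^{-1/4}\lambda_k^{\theta/2}\,1\{k\le4m\}.$$
By Lemma 2 again,
$$d_k\le C\big(b^{1/3}d_{k-1}+b\,1\{k\le4m\}+\lambda_*^\theta\big).$$
This gives $d_k\le Cb$ and closes the induction. The last three steps give $d_J\le C(b^2+\lambda_*^\theta)\le C\lambda_*^\theta$. ∎

For a real random variable $\xi$, write $|\xi|_t=(E|\xi|^t)^{1/t}$. Recall that $t\ge2$.

**Lemma 4.** *For all $k\le J$ and $g\in\mathcal H_K$,*
$$|\langle g,F_k-\bar F_k\rangle_K|_t\le C\sqrt{t/n}\,\|g\|_{\lambda_k,*}.$$

*Proof.* The case $k=0$ is trivial. Assume the claim for $k-1$. Applying it to $g=K_x$, and using (6), (7) and Lemma 3, gives $|V_i(x)|_t\le C$ for every fixed $x$. The $V_i$ are independent, so the $t$-th absolute moment of their product factorizes. By (9),
$$\Big|\prod_{i\le j}V_i(x)\Big|_t\le C,\qquad|S(z)|_t\le C\qquad\text{for every fixed }z=(x,y).\tag{10}$$

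Normalize $\|g\|_{\lambda_k,*}=1$ and let $u=W_kg$. By Lemma 2 and (7),
$$\|u\|_2\le C,\qquad\|u\|_\infty\le C\lambda_k^{-1/2},\qquad\|2\lambda_ku\|_{\lambda_k,*}\le2 .$$
Let $E_z$ integrate over a new observation only. By (2), $\langle g,F_k-\bar F_k\rangle_K=T_1-T_2-T_3$, where
$$T_1=\langle g-2\lambda_ku,F^1-\bar F_{k-1}\rangle_K,$$
$$T_2=\frac1N\sum_zS(z)u(x)-E_z(Su),\qquad T_3=E_z(Su)-E(Su).$$
The induction hypothesis gives $|T_1|_t\le C\sqrt{t/n}$.

For $T_2$ we use a consequence of Pinelis (1994, Theorem 4.1). For independent centered variables $\xi_i$ and $t\ge2$, with an absolute constant $C$,
$$\Big|\sum_i\xi_i\Big|_t\le C\sqrt t\Big(\sum_iE\xi_i^2\Big)^{1/2}+Ct\Big(\sum_iE|\xi_i|^t\Big)^{1/t}.$$
Apply it given $F^1,\dots,F^m$, and then integrate over these copies. By Minkowski's inequality and (10), $|\{E_z(S^2u^2)\}^{1/2}|_t\le C\|u\|_2$. Also
$$E|Su|^t\le C^t\|u\|_2^2\|u\|_\infty^{t-2}\le C^t\lambda_k^{1-t/2}.$$
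Since $N\lambda_k\ge ct$ by (6), and $t^{1/t}\le2$,
$$|T_2|_t\le C\sqrt{t/N}+CtN^{-1/2}(N\lambda_k)^{1/t-1/2}\le C\sqrt{t/n}.$$

For $T_3$, telescope $\prod_{i\le j}V_i-\bar v^j$ to obtain
$$T_3=\sum_{1\le i\le j\le m}\big\langle F^i-\bar F_{k-1},\,E_z\{q_{ij}(x)K_x\}\big\rangle_K,\qquad q_{ij}=\frac{\bar a_j}{b}\,u\,\bar v^{\,j-i}\prod_{i'<i}V_{i'} .$$
The function $q_{ij}$ is independent of $F^i$. Apply the induction hypothesis given $q_{ij}$, and then (7). Each summand has $|\cdot|_t$ norm at most $C\sqrt{t/n}\,\big|\|q_{ij}\|_2\big|_t$. By (9), (10) and Minkowski's inequality, $\big|\|q_{ij}\|_2\big|_t\le C\|u\|_2\le C$. ∎

To finish, take $g=\partial_lK_x$ in Lemma 4. With Lemma 3, (6) and (7), this gives
$$|\hat g_l(x)-g_l^*(x)|_t\le C\lambda_*^\theta\qquad\text{for every }x\text{ and }l.$$
Let $\nu$ be either $\rho_x$ or the empirical design measure of the last block, which is independent of $F_J$. Minkowski's inequality gives $\big|\|\hat g_l-g_l^*\|_{L^2(\nu)}\big|_t\le C\lambda_*^\theta$. By Markov's inequality, this $L^2(\nu)$ norm exceeds $eC\lambda_*^\theta$ with probability at most $e^{-t}$.

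Take a union bound over $l$ and both measures, and add (5). Including Lemmas 1 and 2, the failure probability is at most $2e^{-s}+4pe^{-t}\le6e^{-s}<\delta$. ∎

### S.3 Proof of Theorem 2

**Lemma 5.** *Let $N_0\ge2$, and suppose $\chi^2(P_k,\bar P)\le\log(N_0)/(2n)$ for $k=1,\dots,N_0$. Any rule that guesses $k$ from $n$ observations errs with probability at least $1/7$ for some $k$.*

*Proof.* The likelihood ratios of the samples have second moment at most $N_0^{1/2}$. If $A_k$ is the event of guessing $k$, two applications of Cauchy–Schwarz give
$$\frac1{N_0}\sum_kP_k^n(A_k)\le N_0^{-3/4}\sum_k\bar P^n(A_k)^{1/2}\le N_0^{-1/4}<\frac67 .\qquad∎$$

It suffices to treat each of the two summands of $\varrho_{n,p}$ separately. For each, we give a family in $\mathcal P$ satisfying Lemma 5 whose vectors $(\|g_l^*\|_2^2)_l$ are separated by that order in the maximum norm. Variants needed for Theorem 4 are noted along the way. In every family, $f^*$ also minimizes the risk over all measurable functions. For a law $Q$ on $\mathcal Y$, write $\ell_Q(u)=\int L(y,u)\,dQ(y)$.

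**Construction 1: the first summand in case (a).** There is $\eta_0>0$ such that, for $0<\eta\le\eta_0$, there are laws $Q_0^\eta,Q_1^\eta$ with $\chi^2(Q_1^\eta,Q_0^\eta)\le C\eta^2$ and the following properties.

- (F0) Every point of $[0,1-C\eta]$ minimizes $\ell_{Q_0^\eta}$.
- (F1) The point $1$ uniquely minimizes $\ell_{Q_1^\eta}$. If $\zeta\in\partial\ell_{Q_1^\eta}(u)$ and $|\zeta|<c\eta$, then $|u-1|\le C|\zeta|^\theta$.

To see this, let $Q_k^\eta$ put mass $\pi_k=\pi_0+k\eta$ on $y_+$ and the rest on $y_-$. Take $\pi_0=1-\tau$ for the check loss at level $\tau$, and $\pi_0=1/2$ otherwise.

For the check and hinge losses take $y_\pm=\pm1$, and for the $\epsilon$-insensitive loss take $y_\pm=\pm(1+\epsilon)$. The risk has slope $-k\eta$ or $-2k\eta$ on $(-1,1)$, and slope at least $c$ to the right of $1$. So (F0) holds, and (F1) holds with the conclusion $u=1$.

For the Huber loss take $y_-=-1-h_0$ and $y_+=1+h_0(1-\pi_1)/\pi_1$. Then $\ell_{Q_0^\eta}$ is constant on $[-1,1-4\eta h_0]$. For $u\ge-1$, the derivative of $\ell_{Q_1^\eta}$ is $\pi_1(u-1)$ clipped to $[-2\eta h_0,h_0]$. This gives (F1), since $\theta\le1$.

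Use the linear kernel on the ball of radius 2, and identify functions with vectors. Let $v,v'$ be orthonormal, $\eta=c/\sqrt n$ and $a=\eta^{\theta/(1+\theta)}$. The design puts mass $1/2$ on each of $x_A=v$ and $x_B=(1-a)v+v'$. Under $P_k$, $k\in\{0,1\}$, the response has law $Q_1^{\eta_0}$ at $x_A$ and $Q_k^\eta$ at $x_B$. Lemma 5 applies with $\bar P=P_0$. Since $a\gg\eta$, (F0) and (F1) give $f^*=v+kav'$.

To check Assumption 3, write $f_\lambda=\beta v+\gamma v'$, which has norm at most 2. The first-order conditions give subgradients $\zeta_A,\zeta_B$ of the two conditional risks with
$$\zeta_B=-4\lambda\gamma,\qquad|\zeta_A|\le16\lambda .$$
By (F1), $|\beta-1|\le C\lambda^\theta$ for small $\lambda$. By boundedness, the same holds for all $\lambda\le1$. Put
$$h=f_\lambda(x_B)-f^*(x_B)=(1-a)(\beta-1)+\gamma-ka .$$
Monotonicity of subgradients gives $\zeta_Bh\ge0$, that is, $\gamma h\le0$. Hence $|\gamma|\le ka+C\lambda^\theta$.

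This proves $|\gamma-ka|\le C\lambda^\theta$ if $k=0$ or $\lambda^\theta\ge c'a$, for any fixed $c'>0$. In the remaining case, $|\zeta_B|\le C\lambda a\le C(c')^{1/\theta}\eta$. For small $c'$, (F1) then gives $|h|\le C\lambda^\theta$, and again $|\gamma-ka|\le C\lambda^\theta$. Assumption 3 follows.

Take $v=(\mathbf e_1+\mathbf e_2)/\sqrt2$ and $v'=(\mathbf e_1-\mathbf e_2)/\sqrt2$. Then $\|g_1^*\|_2^2=(1+ka)^2/2$, so the separation is at least $a\asymp n^{-\theta/(2\theta+2)}$. With $(v,v')=(\mathbf e_1,\mathbf e_2)$ instead, the active sets are $\{1\}$ and $\{1,2\}$, and all nonzero norms are at least $a$.

**Two tools.** For an integer $1\le M\le8\log p$, put $N_0=\lceil e^{M/8}\rceil\in[2,p]$. The Varshamov–Gilbert bound gives $\omega^1,\dots,\omega^{N_0}\in\{-1,1\}^M$ with pairwise Hamming distances at least $M/4$.

Next, we build kernels with prescribed values and derivatives. Let $\phi_j$ and $\phi_{jl}$, for $0\le j\le M'$ and $l\le p$, be Euclidean vectors of norm at most 2, where the $\phi_j$ span the space. Put $x_j=3j\mathbf e_1$ and $\mathcal X=[-1,3M'+1]\times[-1/p,1/p]^{p-1}$. Fix a smooth bump $\chi$ supported in $[-1,1]$ and equal to 1 near 0, and define
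$$\Phi(x)=\sum_j\chi(x^1-3j)\Big\{\phi_j+\sum_l(x^l-x_j^l)\phi_{jl}\Big\}.$$
The kernel $\langle\Phi(x),\Phi(x')\rangle$ satisfies Assumption 2 with an absolute constant. Its RKHS consists of the functions $f=\langle\beta,\Phi\rangle$, and
$$\|f\|_K=\|\beta\|,\qquad f(x_j)=\langle\beta,\phi_j\rangle,\qquad\partial_lf(x_j)=\langle\beta,\phi_{jl}\rangle .$$
Below, $\phi_{jl}=0$ for $l>N_0$.

**Construction 2: the first summand in case (b).** For $|u|\le1/2$, choose a law $Q_u$ whose risk is minimized at $u$. With $\sigma(u)=1/(1+e^{-u})$, use:

- for the squared, logistic and exponential losses, $y\in\{-1,1\}$ with $P(y=1)$ equal to $(1+u)/2$, $\sigma(u)$ and $\sigma(2u)$, respectively;
- for the other three losses, a suitably centered normal law of variance 1.

In all cases $\chi^2(Q_u,Q_0)\le Cu^2$. On compact sets, uniformly in $u$, $\ell_{Q_u}$ has bounded derivatives of every order and second derivative bounded away from zero. This gives Assumption 4 for the family below.

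Let
$$M=\lfloor\min\{8\log p,n^{1/(2\theta+2)}\}\rfloor,\qquad\mu=(M/n)^{1/(2\theta+1)},\qquad a=c\mu^\theta\le1/4 .$$
Then $M\mu\le1$. In $\mathbb R^{M+1}$, with basis $\mathbf e_0,\dots,\mathbf e_M$, put $u_l=M^{-1/2}\sum_{j\ge1}\omega_j^l\mathbf e_j$ and
$$\phi_0=\mathbf e_0,\qquad\phi_j=\sqrt{M\mu}\,\mathbf e_j\ \ (j\ge1),\qquad\phi_{jl}=\mathbf e_0-u_l\ \ (j\ge0).$$
Give $x_0$ mass $1/2$ and every other $x_j$ mass $1/(2M)$. Fix $\iota\in\{0,1/4\}$. Under $P_k$, the target has coefficient $\beta^*=(\iota+a)\mathbf e_0+au_k$, and $y\mid x\sim Q_{f^*(x)}$.

Let $\bar P$ correspond to the coefficient $(\iota+a)\mathbf e_0$. Since $f^*(x_j)=\pm a\sqrt\mu$ for $j\ge1$, we have $\chi^2(P_k,\bar P)\le Ca^2\mu\le M/(16n)$ for small $c$. So Lemma 5 applies.

The penalized risk separates over coordinates, and each $\beta_{\lambda,j}$ lies between 0 and $\beta_j^*$. For $j\ge1$ the curvature of the risk there is at least $c\mu$. Hence
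$$|\beta_{\lambda,j}-\beta_j^*|\le|\beta_j^*|\min\{1,C\lambda/\mu\}\le C|\beta_j^*|(\lambda/\mu)^\theta.\tag{11}$$
For $j=0$ the error is at most $C\lambda$. Since $a\le\mu^\theta$, Assumption 3 holds.

At all design points, $g_l^*=\iota+a(1-\langle u_k,u_l\rangle)$ for $l\le N_0$. This equals $\iota$ for $l=k$ and is at least $\iota+a/2$ otherwise. With $\iota=1/4$ the separation is at least $a/4$, and
$$a\asymp\min\{(\log p/n)^{\theta/(2\theta+1)},n^{-\theta/(2\theta+2)}\}.$$
With $\iota=0$ the active set is $\{1,\dots,N_0\}\setminus\{k\}$, and all nonzero norms are at least $a/2$.

**Construction 3: the summand $\sqrt{\log p/n}$.** Let $M=\lfloor8\log p\rfloor$. Use a point $x_0$ and $2M$ further points labelled $(j,\pm1)$, and put $S_l=\{(j,\omega_j^l):j\le M\}$. Take a scalar feature $\Phi$ equal to 1 at all these points, with $\partial_l\Phi$ equal there to the indicator of $S_l$.

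Let $y$ be independent of $x$, with law $Q_1^{\eta_0}$ in case (a) and $Q_{1/2}$ in case (b). Then $f^*=\beta\Phi$ with $\beta=1$ or $1/2$, respectively. Assumption 3 follows as it did for $x_A$ in Construction 1 and for $x_0$ in Construction 2.

Under $P_k$, give mass $1-w$ to $x_0$, mass $w(1-\xi)/(2M)$ to each point of $S_k$, and mass $w(1+\xi)/(2M)$ to each remaining point. Let $\bar P$ correspond to $\xi=0$. Then
$$\chi^2(P_k,\bar P)=w\xi^2,\qquad\|g_k^*\|_2^2=\frac{\beta^2w(1-\xi)}2,\qquad\|g_l^*\|_2^2\ge\|g_k^*\|_2^2+\frac{\beta^2w\xi}4$$
for $l\le N_0$, $l\ne k$. Lemma 5 applies when $w\xi^2=M/(16n)$, which is at most $1/2$.

The choice $w=1$ gives separation $c\sqrt{\log p/n}$. The choice $\xi=1$ gives distinct active sets, with all nonzero norms at least $c\sqrt{\log p/n}$. ∎

### S.4 Proof of Theorem 3

Take $L(y,u)=\log(1+e^{-yu})$; a constant factor only rescales $\lambda$. Let $P(y=1\mid x)=\sigma(f^*(x))$ and $d=\lfloor n^{2/(2\theta+3)}\rfloor$. Then $n^{1/2+c}\le d\le n^{2/3}$ for large $n$.

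**Case 1: $\lambda d>(\log n)^{-2}$.** Let $\mu=d^{-1}(\log n)^{-4}$, $v=(\mathbf e_1+\mathbf e_2)/\sqrt2$ and $v'=(\mathbf e_1-\mathbf e_2)/\sqrt2$. Put mass $1/2$ on each of $v$ and $\sqrt\mu\,v'$, and let $f^*=v+\mu^\theta v'$. Assumption 3 follows as in (11).

Problem (1) separates, with $\hat f_\lambda=\hat\beta v+\hat\gamma v'$. The coefficient $\hat\beta$ lies between 0 and the empirical logit at $v$, which is $1+O_P(n^{-1/2})$. By strong convexity, $2\lambda|\hat\gamma|$ is at most the absolute derivative of the empirical risk at $\gamma=0$. Therefore
$$2\lambda|\hat\gamma|\le\sqrt\mu\,O_P(\mu^{\theta+1/2}+n^{-1/2})=O_P(\mu^{1+\theta}),$$
where the equality uses $\theta<1/2$. Since $\mu/\lambda\to0$, we get $\sqrt2|\partial_1\hat f_\lambda|\le1+o_P(\mu^\theta)$, whereas $\sqrt2g_1^*=1+\mu^\theta$. The claim follows because $\mu^\theta\ge n^{-2\theta/(2\theta+3)}(\log n)^{-2}$.

**Case 2: $\lambda d\le(\log n)^{-2}$.** Choose orthonormal $v_0,\dots,v_d$ with $\mathbf e_1=(v_0+d^{-1/2}\sum_{j\ge1}v_j)/\sqrt2$. Put mass $1/2$ on $x_0=v_0$ and mass $1/(2d)$ on each $x_j=v_0+v_j$. Let $f^*=v_0$.

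For $h=f_\lambda-f^*$, the first-order conditions give $ch(x_0)^2+2\lambda\|h\|_K^2\le-2\lambda h(x_0)$ at every penalty. Hence $\|h\|_K\le C\sqrt\lambda$, and Assumption 3 holds.

Let $n_j$ be the number of observations at $x_j$, and $\hat\pi_j$ the frequency of $y=1$ among them. Put
$$u_j=\hat f_\lambda(x_j),\qquad\beta_j=u_j-u_0,\qquad D=\frac1d\sum_{j\ge1}\beta_j,\qquad\alpha=\sqrt{d/n},\qquad\alpha'=\alpha\sqrt{\log n}.$$
Both $\lambda$ and $n^{-1/2}$ are $o(\alpha^2)$. By binomial tail bounds, with probability tending to one and uniformly in $j$,
$$n/n_0\le3,\qquad n/n_j=2d\{1+O(\alpha')\}\ \ (j\ge1),\qquad\hat\pi_j=\sigma(1)+O(\alpha').$$
Given the counts, the $\hat\pi_j$ are independent binomial proportions. Chebyshev's inequality gives
$$\frac1d\sum_{j\ge1}(\hat\pi_j-\hat\pi_0)=O_P(n^{-1/2}),\qquad P\Big\{\frac1d\sum_{j\ge1}(\hat\pi_j-\hat\pi_0)^2\ge c\alpha^2\Big\}\to1.\tag{12}$$

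Since $\|\hat f_\lambda\|_K^2=u_0^2+\sum_{j\ge1}\beta_j^2$, the estimating equations are
$$\sigma(u_j)-\hat\pi_j=-\frac{2\lambda n}{n_j}\beta_j\ \ (j\ge1),\qquad\sigma(u_0)-\hat\pi_0=-\frac{2\lambda n}{n_0}(u_0-dD).\tag{13}$$
At an index maximizing $u_j$, they give $u_j<0$ or $\sigma(u_j)\le\hat\pi_j$. So all $u_j\le1+O(\alpha')$. At a minimizing index they then give $\sigma(u_j)\ge\hat\pi_j-C\lambda$. Hence $u_j=1+O(\alpha')$ uniformly.

The right sides of (13) are therefore $o(\alpha)$, and (12) implies $d^{-1}\sum\beta_j^2\ge c\alpha^2$. Because $\sigma''$ is negative near 1,
$$\frac1d\sum_{j\ge1}\{\sigma(u_j)-\sigma(u_0)\}\le\sigma'(u_0)D-c\alpha^2 .$$
By (12) and (13), the left side equals
$$O_P(n^{-1/2})+O(\lambda+\lambda d|D|+\lambda d\alpha'^2)=o_P(\alpha^2)+o(|D|).$$
Thus $D\ge c\alpha^2$ with probability tending to one. Finally, $\alpha'=o(d^{3/2}/n)$, so
$$\sqrt2\,\partial_1\hat f_\lambda=u_0+\sqrt d\,D\ge1+cd^{3/2}/n,\qquad\sqrt2\,g_1^*=1 .$$
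Since $d^{3/2}/n\asymp n^{-2\theta/(2\theta+3)}$, the claim follows. ∎

### S.5 Proofs of Theorems 4 and 5

Theorem 4(i) is immediate from (4). The first claim of (ii) follows from Lemma 5 and the families with distinct active sets in Constructions 1–3.

For the second claim, let $d=\min\{p,\lfloor n^{1/(2\theta+2)}\rfloor\}$, $\mu=(\log d/n)^{1/(2\theta+1)}$ and $a=c\mu^\theta$. Then $d\mu\le1$. Use the linear kernel with $x$ uniform on $\{\sqrt{d\mu}\,\mathbf e_j:j\le d\}$. Under $P_k$, let $f^*=a\mathbf e_k$ and $y\mid x\sim Q_{f^*(x)}$. Assumption 3 follows from (11). The $\chi^2$ divergence from the model with $f^*=0$ is at most $Ca^2\mu\le\log d/(2n)$. So Lemma 5 applies, and $a\asymp r_{n,p}$ for $p\le n$.

For Theorem 5, note that S.1 and S.2 use the derivatives only through $\partial_lf(x)=\langle f,\partial_lK_x\rangle_K$, the bound on $\|\partial_lK_x\|_K$, and a union bound over $l$. Under Assumption 5, the first two facts also hold for $\partial_{lk}$ (Zhou, 2008). The union bound over $p^2$ pairs is covered because $p^2e^{-t}=e^{-s}$. The claim about $\mathcal I^*$ follows by thresholding. ∎
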